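# A short proof of the Conforti–Del Pia theorem on relaxations of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ and $L$ be polyhedra in $\mathbb{R}^n$, where $L$ has $h\ge 2$ facets. Conforti and Del Pia proved that the closed convex hull of the points of $P$ outside the interior of $L$ is determined by the relaxations of $P$ that keep at most $n(h-1)$ of its inequalities. We give a short proof, in which linear programming duality produces a system of $n(h-1)$ equations whose basic solutions select the required relaxation. The proof needs no extended formulation, and it does not distinguish between empty and nonempty terms of the disjunction.

**Keywords** Mixed integer programming · Disjunctive programming · Polyhedral relaxations · Linear programming duality

**Mathematics Subject Classification** 90C11 · 90C57 · 52B11

## 1 Introduction

For polyhedra $P,L\subseteq\mathbb{R}^n$, let

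$$P\backslash L:=\overline{\operatorname{conv}}\,(P-\operatorname{int}L)$$

be the closed convex hull of the points of $P$ that are not interior to $L$. If $P$ is given by a system $Ax\le b$, let $\mathcal{R}^q(A,b)$ be the family of polyhedra defined by its subsystems with at most $q$ inequalities. The subject of this note is a new proof of the following result.

**Theorem 1** (Conforti and Del Pia [6]) *For every polyhedron $P=\{x\in\mathbb{R}^n: Ax\le b\}$ and every polyhedron $L\subseteq\mathbb{R}^n$ with $h\ge2$ facets,*

$$P\backslash L=\bigcap_{R\in\mathcal{R}^{n(h-1)}(A,b)}R\backslash L .$$

The proof is in Section 2. It is followed by two complements that it does not depend on: a refinement for splits, and an example showing that $n(h-1)$ cannot be lowered for any full-dimensional $L$.

The theorem comes from mixed integer programming. If no interior point of $L$ meets the integrality requirements, then the inequalities valid for $P\backslash L$ can be used as cutting planes. They are disjunctive cuts in the sense of Balas [2]. Theorem 1 bounds the number of constraints needed to cut off a given point in this way, independently of the size of $Ax\le b$.

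The first results of this kind concern splits, that is, sets $L=\{x:\pi_0\le\pi x\le\pi_0+1\}$ with $\pi\neq0$ and $\pi_0$ integral. Balas and Perregaard [4] treated the splits $0\le x_i\le 1$ in mixed 0–1 programs. Andersen, Cornuéjols, and Li [1] treated all splits and showed that linearly independent inequalities suffice. Dash, Günlük, and Raack [7] shortened their proof by means of mixed-integer rounding. For general disjunctions, Balas and Kis [3] studied when a cut can be obtained from a single basis.

The only earlier proof of Theorem 1 for general $L$ that we know is the one in [6]. It writes $P-\operatorname{int}L$ as a union of $h$ polyhedra, builds an extended formulation for the closed convex hull of the $k$ nonempty ones, and projects it using the extreme rays of the projection cone. Carathéodory's theorem bounds the support of such a ray by $n(k-1)+k$. A positivity argument removes the excess $k$, and a second use of Carathéodory's theorem adds $n$ inequalities for each empty term.

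We keep from [6] the idea of counting positive multipliers. Two observations replace the other steps.

- We do not derive a cut from each of $h$ possibly empty polyhedra. Instead, we derive the $h$ inequalities of $L$ from a single polyhedron, which is nonempty because it contains the point to be cut off. Empty terms then need no attention.
- With that point at the origin, the multiplier of each facet of $L$ can be prescribed by a formula that is always positive and always yields the right-hand side $1$. Only left-hand sides remain to be matched, and this takes exactly $n(h-1)$ equations.

Both observations have antecedents. Studying a cut through the part of $P$ that it removes is a familiar device (see for example Jörg [8]). Inequality (2) below is an instance of Balas' description of disjunctive cuts by multipliers [2]. For splits, Bonami [5, Section 3] uses the point to be cut off to drop the sign constraints on the multipliers of the disjunction, and then eliminates those multipliers.

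## 2 Proof of main result

We use two textbook facts (see for example [9,10]). First, a point outside a closed convex set can be strictly separated from it by a linear function. Second, by linear programming duality, if $cx$ is bounded above on a nonempty polyhedron $\{x:Dx\le d\}$, then its maximum is attained and equals $ud$ for some $u\ge0$ with $uD=c$. We also use the existence of basic solutions, whose standard proof we recall.

**Lemma 1** *If a system $Gz=d$ of $q$ linear equations has a nonnegative solution, then it has one whose positive components correspond to linearly independent columns of $G$. In particular, this solution has at most $q$ positive components.*

*Proof* Take a solution $z\ge0$ with minimal support. If the corresponding columns are dependent, then $Gw=0$ for some $w$ that has a positive component and vanishes outside the support of $z$. For the largest $t$ with $z-tw\ge0$, the solution $z-tw$ has smaller support, a contradiction. □

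*Proof of Theorem 1* The inclusion "$\subseteq$" holds because every $R$ contains $P$. For the converse, given $\bar x\notin P\backslash L$, we find $R\in\mathcal{R}^{n(h-1)}(A,b)$ with $\bar x\notin R\backslash L$.

If $\bar x$ violates an inequality of $Ax\le b$, that inequality alone defines such an $R$. Otherwise $\bar x\in P\cap\operatorname{int}L$. After a translation we then have

$$\bar x=0,\qquad b\ge0,\qquad \operatorname{int}L=\{x: c^ix<1,\ i=1,\dots,h\}.$$

For a row vector $r\ge0$ indexed by the rows of $A$, define

$$g^i(r):=(1+rb)\,c^i-rA. \tag{1}$$

This is an affine function of $r$. Since $1+rb>0$,

$$c^ix\ge1\ \text{ and }\ rAx\le rb\quad\Longrightarrow\quad g^i(r)\,x\ge1. \tag{2}$$

By separation, there is a vector $a$ with $ax>0$ for all $x\in P\backslash L$ (any $a$ will do if this set is empty). The polyhedron $\{x:Ax\le b,\ ax\le0\}$ contains $0$ and lies in $\operatorname{int}L$, so each $c^ix$ attains on it a maximum smaller than $1$. By duality there are vectors $u^i\ge0$ and scalars $\lambda_i\ge0$ with

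$$c^i=u^iA+\lambda_i a,\qquad u^ib<1,\qquad i=1,\dots,h.$$

Set $\bar r^i:=u^i/(1-u^ib)\ge0$. Then

$$g^i(\bar r^i)=\frac{c^i-u^iA}{1-u^ib}=\frac{\lambda_i}{1-u^ib}\,a .$$

These $h$ vectors are nonnegative multiples of $a$, and we number the facets of $L$ so that the first vector is a longest one. Hence there are constants $\theta_1=1$ and $\theta_2,\dots,\theta_h\in[0,1]$ such that $(\bar r^1,\dots,\bar r^h)$ solves

$$g^i(r^i)=\theta_i\,g^1(r^1),\qquad i=2,\dots,h. \tag{3}$$

With the $\theta_i$ fixed, (3) is a system of $n(h-1)$ linear equations. By Lemma 1 it has a solution $(r^1,\dots,r^h)\ge0$ with at most $n(h-1)$ positive components. Let $R\in\mathcal{R}^{n(h-1)}(A,b)$ be defined by the inequalities of $Ax\le b$ that have a positive multiplier in some $r^i$.

Every $x\in R-\operatorname{int}L$ satisfies $c^ix\ge1$ for some $i$, and also $r^iAx\le r^ib$. By (2) and (3), $\theta_i\,g^1(r^1)\,x\ge1$. As $0\le\theta_i\le1$, this gives $g^1(r^1)\,x\ge1$. The last inequality is therefore valid for $R\backslash L$, and it is violated by $\bar x=0$. □

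When $L$ is a split, the same relaxation $R$ also yields the sharper statement of [1].

**Corollary 1** (Andersen, Cornuéjols, and Li [1]) *If $L$ is a split and $A$ has no zero row, then the intersection in Theorem 1 can be restricted to the relaxations defined by linearly independent rows of $A$.*

*Proof* We show that the relaxation $R$ found above has this form. This is clear if $\bar x\notin P$. Otherwise $h=2$, the vector $c^1$ is a negative multiple of $c^2$, and (3) reads

$$(r^2-\theta_2r^1)A=(1+r^2b)\,c^2-\theta_2(1+r^1b)\,c^1 .$$

The right-hand side is a positive multiple of $c^2$. Thus $c^1$ and $c^2$ lie in the span $W$ of the rows $A_j$ that define $R$.

Let $t$ be the number of positive components of $(r^1,r^2)$. Their columns in (3) have the form $b_jc^2-A_j$ or $-\theta_2(b_jc^1-A_j)$, so they lie in $W$. They are linearly independent by Lemma 1, so $\dim W\ge t$. Since $R$ is defined by at most $t$ rows, these rows are linearly independent. □

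Conforti and Del Pia [6] also show that the number $n(h-1)$ is best possible, by placing a simplicial cone near every facet but one of a suitable polyhedron $L$. We end with a variant of their construction in which $L$ is prescribed.

**Proposition 1** *For every full-dimensional polyhedron $L\subseteq\mathbb{R}^n$ with $h\ge2$ facets, there is a polyhedron $P=\{x:Ax\le b\}$ such that*

$$P\backslash L\ \subsetneq\bigcap_{R\in\mathcal{R}^{n(h-1)-1}(A,b)}R\backslash L .$$

*Proof* Write $L=\{x:\ell_i(x)\ge0,\ i=1,\dots,h\}$, where the affine function $\ell_i$ vanishes on the facet $F^i$. Take a point $f$ in the relative interior of $F^1$, and a closed ball $B$ centered at $f$ on which $\ell_2,\dots,\ell_h$ are positive.

For $i=2,\dots,h$, take affinely independent points $x^{i1},\dots,x^{in}$ in the relative interior of $F^i$. Let $\beta_{i1}(x),\dots,\beta_{in}(x)$ be the barycentric coordinates, with respect to these points, of the orthogonal projection of $x$ onto the affine hull of $F^i$. Define $P$ by the $n(h-1)$ linear inequalities

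$$\beta_{ij}(x)\le M\ell_i(x),\qquad i=2,\dots,h,\quad j=1,\dots,n. \tag{4}$$

For $M>0$ large enough, $B\subseteq P$ and each $x^{ij}$ satisfies all inequalities (4) other than the one indexed by $(i,j)$. Indeed, at $x^{ij}$ both sides of inequality $(i,k)$ vanish for $k\ne j$, and $\ell_{i'}(x^{ij})>0$ for $i'\ne i$.

Summing (4) over $j$ shows that $\ell_i\ge1/M$ on $P$ for $i=2,\dots,h$. Hence $\ell_1\le0$ on $P\backslash L$, and $f$ is not an interior point of $P\backslash L$.

Now let $R\in\mathcal{R}^{n(h-1)-1}(A,b)$. Its system omits some inequality $(i,j)$, so $R\backslash L$ contains both $x^{ij}$ and the half-ball $B\cap\{\ell_1\le0\}$. The only closed half-space that contains this half-ball and has $f$ on its boundary is $\{\ell_1\le0\}$, and it does not contain $x^{ij}$. So $R\backslash L$ has no supporting hyperplane at $f$, which means that $f$ is an interior point of $R\backslash L$. There are finitely many $R$, so $f$ is also interior to the intersection of the sets $R\backslash L$. This intersection therefore differs from $P\backslash L$. □

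## References

1. Andersen, K., Cornuéjols, G., Li, Y.: Split closure and intersection cuts. Math. Program. **102**(3), 457–493 (2005)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discret. Appl. Math. **89**(1–3), 3–44 (1998)
3. Balas, E., Kis, T.: On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. Math. Program. **160**, 85–114 (2016)
4. Balas, E., Perregaard, M.: A precise correspondence between lift-and-project cuts, simple disjunctive cuts, and mixed integer Gomory cuts for 0-1 programming. Math. Program. **94**(2–3), 221–245 (2003)
5. Bonami, P.: On optimizing over lift-and-project closures. arXiv:1010.5412 (2010)
6. Conforti, M., Del Pia, A.: Disjunctive programming and relaxations of polyhedra. Math. Program. **144**, 307–314 (2014)
7. Dash, S., Günlük, O., Raack, C.: A note on the MIR closure and basic relaxations of polyhedra. Oper. Res. Lett. **39**(3), 198–199 (2011)
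8. Jörg, M.: $k$-Disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945 (2007)
9. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
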